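\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cre}{c_{\mathrm{RE}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tX}{\tilde{X}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Error Bounds for Sparse Linear Regression with Heavy Tails and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Sasai and Fujisawa for sparse linear regression with heavy-tailed, adversarially contaminated data. The tuning parameters, error radii and numerical constants are unchanged. Curvature is needed only for the population Huber risk, and thresholding, sampling and contamination are all handled by Lipschitz continuity. The original proof uses two side conditions that its statement omits. We state them and show that the theorem is false without either one.
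\end{abstract}

\section{Introduction}
Consider the sparse linear model
\begin{align}\label{model}
y_i=x_i^\top\beta^*+\xi_i,\quad i=1,\dots,n,
\end{align}
where the pairs $(x_i,\xi_i)$ are independent copies of $(x,\xi)$ and $\beta^*\in\R^d$ has $s$ non-zero entries, $1\le s<d$. Write $\Sigma=\E xx^\top$ and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$. We ask for one moment of the noise and four moments of the covariates.

\begin{definition}[Finite kurtosis]
A centered random vector $x$ has finite kurtosis with constant $K$ if $\E(x^\top v)^4\le K^4\|v\|_\Sigma^4$ for all $v\in\R^d$.
\end{definition}

In the contaminated model, an adversary inspects the whole sample, chooses a set $\cO$ of $o$ indices, and overwrites the corresponding observations. With $\cI=\{1,\dots,n\}\setminus\cO$, the observed data satisfy
\begin{align}\label{model:adv}
(y_i,X_i)=(x_i^\top\beta^*+\xi_i,\;x_i)\ \text{ for } i\in\cI,\qquad (y_i,X_i)\ \text{ arbitrary for } i\in\cO .
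\end{align}

Sasai and Fujisawa \cite{SF24} proposed to threshold the covariates, reweight them by a semidefinite program, and run $\ell_1$-penalized Huber regression. Their main theorem \cite[Theorem 3.1]{SF24} gives an error of order $\sqrt{s\log(d/\delta)/n}+\sqrt{o/n}$ when $n\gtrsim s^2\log(d/\delta)$. Their proof bounds the empirical score and, separately, proves restricted strong convexity of the empirical loss, using a smoothed quadratic and Bousquet's inequality. It then adapts both estimates to the outliers and ends with a case analysis over three norms.

We follow a single function, the excess loss, as is customary for Lipschitz losses \cite{vdG08,ACL19,Chi20}. Its population version is bounded below by a quadratic. Thresholding, sampling and contamination each change it by a small additive amount, and convexity finishes the proof. The only results we quote are the symmetrization and contraction inequalities.

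We do not prove the literal statement of \cite[Theorem 3.1]{SF24}, because it is false. Besides restoring a missing normalizing factor in the algorithm, we add two conditions: one on the eigenvalue constant $\kappa_l$ and one on the trimming constant $c_\varepsilon$. The proof in \cite{SF24} uses each of them in a stronger form (Remarks \ref{rem:G} and \ref{rem:compare}), and neither can be dropped. On the other hand, two of the original hypotheses turn out to be unnecessary.

Section \ref{sec:no} treats model \eqref{model} and Section \ref{sec:out} treats model \eqref{model:adv}. The proofs of both theorems occupy Appendices \ref{app:key}--\ref{app:thm}. Appendix \ref{app:side} concerns the side conditions and is not needed for these proofs.

\section{Method, result and related work}\label{sec:no}
We begin without outliers. Roughly, the result is that $\|\hat\beta-\beta^*\|_\Sigma\lesssim\sqrt{s\log(d/\delta)/n}$ with probability at least $1-\delta$, as soon as the right-hand side is small. Throughout, $\delta\in(0,1)$ and
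\[
u=\sqrt{\log(d/\delta)/n}.
\]

\subsection{Method}
For $a>0$, the Huber loss and its derivative are
\[
\rho(t)=\begin{cases}t^2/2&(|t|\le a),\\ a|t|-a^2/2&(|t|>a),\end{cases}
\qquad \psi(t)=\mathrm{sgn}(t)\min(|t|,a).
\]
Our $a$ is the parameter $\lambda_o\sqrt n$ of \cite{SF24}. Their estimator ROBUST-SPARSE-ESTIMATION I has two steps.
\begin{enumerate}
\item THRESHOLDING: set $\tx_{ij}=\mathrm{sgn}(x_{ij})\min(|x_{ij}|,\tau)$.
\item PENALIZED-HUBER-REGRESSION: return any minimizer $\hat\beta$ of
\[
\frac1n\sum_{i=1}^n\rho(y_i-\tx_i^\top\beta)+\lambda_s\|\beta\|_1 .
\]
\end{enumerate}

\subsection{Result}
Let $v_J$ denote $v$ with its entries outside $J$ set to zero.

\begin{definition}[Restricted eigenvalue condition]
$\Sigma$ satisfies $\mathrm{RE}(s,\cre,\kappa)$ if $\|v\|_\Sigma\ge\kappa\|v_J\|_2$ whenever $|J|\le s$ and $\|v_{J^c}\|_1\le\cre\|v_J\|_1$.
\end{definition}

The following is the assumption of \cite{SF24}, where $\cre>1$ is implicit in the choice of $\lambda_s$.

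\begin{assumption}\label{a:1}
Let $d\ge3$, $\cre>1$ and $\kappa,\kappa_l>0$.
\begin{itemize}
\item[(i)] $x$ is centered and has finite kurtosis with constant $K$, and $\max_j\Sigma_{jj}\le1$. The matrix $\Sigma$ satisfies $\mathrm{RE}(s,\cre,\kappa)$, and $\|v\|_\Sigma\ge\kappa_l\|v\|_2$ for all $s$-sparse $v$.
\item[(ii)] $\E|\xi|\le\sigma$.
\item[(iii)] $\E\,\psi(\xi)x=0$.
\end{itemize}
\end{assumption}

Fix $c_r\ge6$. Both theorems use the constants $c_{r_1}=c_r(1+\cre)/\kappa$ and $c_{r_2}=c_r(1+\cre)/\kappa_l$, and the radii
\begin{align}\label{radii}
r_\Sigma=12c_{r_1}\sqrt s\,\lambda_s,\qquad r_1=c_{r_1}\sqrt s\,r_\Sigma,\qquad r_2=c_{r_2}r_\Sigma .
\end{align}
Let $\B=\{v:\|v\|_\Sigma\le r_\Sigma,\ \|v\|_1\le r_1\}$. The first side condition is
\begin{align}\label{G}
\|v\|_2\le r_2\quad\text{for all } v\in\B .
\end{align}
By homogeneity it does not depend on $r_\Sigma$. It says only that $\kappa_l$ has been chosen small enough.

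\begin{lemma}\label{l:G}
Under Assumption \ref{a:1}, each of the following implies \eqref{G}:
\begin{itemize}
\item[(a)] $\kappa_l\le\kappa$, and $\kappa_l\|v\|_2\le2\|v\|_\Sigma$ whenever $\|v\|_1\le\sqrt s\|v\|_2$;
\item[(b)] the smallest eigenvalue of $\Sigma$ is at least $(\kappa_l/12)^2$;
\item[(c)] $\kappa_l\le\kappa^2/2$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t:no}
Let Assumption \ref{a:1} hold in model \eqref{model}, and let
\[
\tau=\frac1u,\qquad a\ge18K^4(\sigma+1),\qquad \lambda_s=c_s\frac{\cre+1}{\cre-1}\,au,\qquad c_s\ge16 .
\]
If $r_\Sigma\le1$, then with probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|_\Sigma\le r_\Sigma,\qquad \|\hat\beta-\beta^*\|_1\le r_1 .
\]
On the same event, $\|\hat\beta-\beta^*\|_2\le r_2$ if \eqref{G} holds.
\end{theorem}

\begin{remark}\label{rem:G}
Theorem 2.1 of \cite{SF24} has confidence $1-2\delta$ and three further sample size conditions, two of which involve the size of $\beta^*$. It does not list \eqref{G}. However, the proof of Lemma C.1 there, on which both theorems of \cite{SF24} rest, uses the two inequalities in Lemma \ref{l:G}(a): the first in its Case I and the second in its Case II. Without \eqref{G} the $\ell_2$ bound can fail (Appendix \ref{ex:G}). The condition excludes no distribution, since $\kappa_l$ can always be decreased until Lemma \ref{l:G}(c) applies.
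\end{remark}

\subsection{Related work}
The outline of our argument is that of van de Geer \cite{vdG08}: localize by convexity, and control a Lipschitz excess loss on an $\ell_1$ ball by symmetrization and contraction. See also \cite{ACL19}. We apply these two inequalities to an exponential moment, a standard variant that makes Bousquet's inequality unnecessary. Chinot, Lecu\'e and Lerasle \cite{CLL20} derived local curvature of the Huber risk from an equivalence of moments, and \eqref{curv} below is a version of their argument. Thresholding of heavy-tailed covariates goes back to Fan, Wang and Zhu \cite{FWZ21}.

\section{Case of contamination}\label{sec:out}
We turn to model \eqref{model:adv}. Roughly, the outliers add a term of order $\sqrt{o/n}$ to the error, provided that $n\gtrsim s^2\log(d/\delta)$.

\subsection{Method}
For a matrix $M$, let $\|M\|_1$ and $\|M\|_\infty$ be the entrywise norms. For $0\le\varepsilon<1$, put
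\[
\mathfrak M=\{M\succeq0:\mathrm{Tr}\,M\le r_2^2\},\qquad
\Delta=\Big\{w\in\R^n:\ \sum_{i=1}^nw_i=1,\ 0\le w_i\le\frac1{n(1-\varepsilon)}\Big\}.
\]
The estimator ROBUST-SPARSE-ESTIMATION II of \cite{SF24} has three steps.
\begin{enumerate}
\item THRESHOLDING: set $\tX_{ij}=\mathrm{sgn}(X_{ij})\min(|X_{ij}|,\tau)$.
\item COMPUTE-WEIGHT: let $\hat w$ be any solution of
\begin{align}\label{cw}
\min_{w\in\Delta}\max_{M\in\mathfrak M}\Big(\sum_{i=1}^nw_i\tX_i^\top M\tX_i-\lambda_*\|M\|_1\Big),
\end{align}
and report failure if the optimal value exceeds $\tau_{suc}$.
\item PENALIZED-HUBER-REGRESSION: with $q_i=n\hat w_i$, return any minimizer $\hat\beta$ of
\begin{align}\label{obj}
\frac1n\sum_{i=1}^n\rho\big(q_i(y_i-\tX_i^\top\beta)\big)+\lambda_s\|\beta\|_1 .
\end{align}
\end{enumerate}
The last step is printed in \cite{SF24} with $\hat w_i$ in place of $n\hat w_i$. This is a misprint: every partial derivative of the loss would then be at most $a\tau/n<\lambda_s$ in absolute value, and the output would always be $0$. The factor $n$ is present in the earlier paper \cite{Sas22}.

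\subsection{Result}
Write $c_\beta=\|\beta^*\|_\infty$.

\begin{theorem}\label{t:main}
Let Assumption \ref{a:1} and \eqref{G} hold in model \eqref{model:adv}. Let $\varepsilon=c_\varepsilon o/n<1$ with $c_\varepsilon\ge1$, let $c_*\ge1/(1-\varepsilon)$, and let $c_s\ge16$ satisfy
\begin{align}\label{E}
c_s\ge3(1+\sqrt{c_\varepsilon}),
\end{align}
which is automatic if $c_\varepsilon\le18$. Choose $a\ge18K^4(\sigma+1)$ and
\begin{gather*}
\tau=u^{-1/2},\qquad \lambda_*=c_*(\sqrt2K^2+1+2K^4)u,\qquad \tau_{suc}=\frac{\|\Sigma\|_\op}{1-\varepsilon}r_2^2,\\
\lambda_s=c_s\frac{\cre+1}{\cre-1}\,a\Big(u+c_*\|\Sigma^{1/2}\|_\op\frac{c_{r_2}}{c_{r_1}}\sqrt{\frac o{sn}}\Big).
\end{gather*}
Assume that $r_\Sigma\le1$ and
\begin{align}\label{size}
\max\Big\{K^4u^{1/2},\ \ \frac{K^4}{c_{r_1}}(c_\beta s)^{1/4}u^{3/8},\ \ 72K^4c_{r_1}^2su\Big\}\le1 .
\end{align}
Then, with probability at least $1-3\delta$, COMPUTE-WEIGHT succeeds and
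\[
\|\hat\beta-\beta^*\|_\Sigma\le r_\Sigma,\qquad\|\hat\beta-\beta^*\|_1\le r_1,\qquad\|\hat\beta-\beta^*\|_2\le r_2 .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
The parameters, radii and confidence level are those of \cite[Theorem 3.1]{SF24}, whose constant $c_*'$ equals $c_*$. Condition \eqref{size} consists of three of the five sample size conditions imposed there. The added conditions are \eqref{G} and \eqref{E}. The original proof replaces the count $o+2n\varepsilon$ by $3o$, so in effect it takes $c_\varepsilon=1$. If either added condition is removed, all three error bounds can fail (Appendices \ref{ex:G} and \ref{ex:E}).
\end{remark}

\begin{remark}
The proof shows that the middle entry of \eqref{size} may be replaced by $K^4s^{1/4}u^{1/2}/c_{r_1}$. No condition then involves the size of $\beta^*$.
\end{remark}

\subsection{Related work}
Filtering the covariates before Huber regression is due to Pensia, Jog and Loh \cite{PJL20}, and \eqref{cw} is based on a program of Balakrishnan, Du, Li and Singh \cite{BDLS17}. The closest analyses are \cite{Sas22,SF24}. From them we keep the comparison of $\hat w$ with weights supported on the inliers, the Cauchy--Schwarz bound on the outliers, and the use of an entrywise covariance estimate as in \cite{FWZ21}. These steps are proved again below. Chinot \cite{Chi20} treated corrupted responses as a Lipschitz perturbation of the excess loss. We treat the weights in the same way, so they need not be rounded or divided into large and small ones.

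Liu and Novikov \cite{LN24} obtain error $O(\sqrt\varepsilon)$ for a related estimator under weaker moment conditions. They assume independent noise, and their main theorem takes a bounded condition number and $n\gtrsim s^2\log(d)/\varepsilon$, so it does not contain Theorem \ref{t:main}. A sample size free of $\beta^*$ already appears in their work, and our union bound over the support of $\beta^*$ is close in spirit to their treatment of truncation.

\appendix
\section{Key propositions}\label{app:key}
Assumption \ref{a:1} and \eqref{radii} are in force from now on. They imply $K\ge1$, $\kappa\le1$ and $\kappa_l\le\|\Sigma^{1/2}\|_\op$, and hence $c_{r_1}\ge1$ and $r_\Sigma\le\|\Sigma^{1/2}\|_\op r_2$. Put
\[
\gamma=\frac{\cre-1}{\cre+1},\qquad D(t,z)=\rho(t-z)-\rho(t),\qquad e_i=\xi_i+(x_i-\tx_i)^\top\beta^* .
\]
The excess losses at $\beta^*+v$ of the clean sample and of the weighted contaminated sample are
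\[
F_0(v)=\frac1n\sum_{i=1}^nD(e_i,\tx_i^\top v),\qquad
F_1(v)=\frac1n\sum_{i=1}^nD\big(q_i(y_i-\tX_i^\top\beta^*),\,q_i\tX_i^\top v\big).
\]
The first proposition reduces each theorem to one inequality on $\B$.

\begin{proposition}\label{p:det}
Let $F$ be convex with $F(0)=0$, and suppose that
\begin{align}\label{key}
F(v)>\tfrac13\|v\|_\Sigma^2-\gamma\lambda_sr_1\quad\text{for all }v\in\B .
\end{align}
Then every minimizer of $F(v)+\lambda_s\|\beta^*+v\|_1$ belongs to $\B$.
\end{proposition}

The other three give \eqref{key} by passing from $\E F_0$ to $F_0$ and then to $F_1$.

\begin{proposition}\label{p:mean}
Suppose that $a\ge18K^4(\sigma+1)$, $r_\Sigma\le1$, $u\tau^2\ge1$, $u\tau^3\ge K^4$, and
\begin{align}\label{alt}
K^4s^{1/4}\le c_{r_1}u\tau^3\qquad\text{or}\qquad\|\beta^*\|_1\le\sqrt s .
\end{align}
Then $\E F_0(v)\ge\frac13\|v\|_\Sigma^2-3aur_1$ for all $v\in\B$.
\end{proposition}

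\begin{proposition}\label{p:dev}
If $u\tau\le1$, then $\sup_\B|F_0-\E F_0|\le12aur_1$ with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}\label{p:out}
In the setting of Theorem \ref{t:main}, with probability at least $1-2\delta$, COMPUTE-WEIGHT succeeds and
\[
\sup_\B|F_1-F_0|\le3(1+\sqrt{c_\varepsilon})\,ac_*\|\Sigma^{1/2}\|_\op\sqrt{o/n}\;r_2 .
\]
\end{proposition}

\section{Auxiliary lemmas}
\begin{lemma}
For all real $t,t',z,z'$ and all $q\ge0$, we have $D(t,0)=0$ and
\begin{align}
|D(t,z)-D(t,z')|&\le a|z-z'|,\label{L1}\\
|D(t,z)-D(t',z)|&\le\min(|t-t'|,2a)\,|z|,\label{L2}\\
|D(qt,qz)-D(t,z)|&\le2a|q-1|\,|z|.\label{L3}
\end{align}
\end{lemma}
\begin{proof}
Write $D(qt,qz)=-\int_0^zq\psi(q(t-\zeta))\,d\zeta$. The function $\psi$ is $1$-Lipschitz and bounded by $a$, which gives \eqref{L1} and \eqref{L2}. For fixed $y$, the function $q\mapsto q\psi(qy)=\mathrm{sgn}(y)\min(q^2|y|,qa)$ is $2a$-Lipschitz on $[0,\infty)$, which gives \eqref{L3}.
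\end{proof}

The next lemma states the two results that we quote: symmetrization \cite[Lemma 2.3.1]{vdVW96} and contraction \cite[Theorem 4.12]{LT91}.

\begin{lemma}\label{l:sc}
Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing, and let $\alpha_1,\dots,\alpha_n$ be independent uniform signs.
\begin{itemize}
\item[(i)] If $W_1,\dots,W_n$ are i.i.d.\ and independent of the signs, and $\mathcal F$ is a class of integrable functions for which the suprema below are measurable, then
\[
\E\Phi\Big(\sup_{f\in\mathcal F}\Big|\sum_i\big(f(W_i)-\E f(W_i)\big)\Big|\Big)\le\E\Phi\Big(2\sup_{f\in\mathcal F}\Big|\sum_i\alpha_if(W_i)\Big|\Big).
\]
\item[(ii)] If $T\subset\R^n$ is bounded and each $\phi_i$ is $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\E\Phi\Big(\frac12\sup_{t\in T}\Big|\sum_i\alpha_i\phi_i(t_i)\Big|\Big)\le\E\Phi\Big(\sup_{t\in T}\Big|\sum_i\alpha_it_i\Big|\Big).
\]
\end{itemize}
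\end{lemma}

\section{Proofs of Propositions \ref{p:det}--\ref{p:out}}
\subsection{Proof of Proposition \ref{p:det}}
Suppose that a minimizer lies outside $\B$. The segment joining it to $0$ meets the boundary of $\B$ at a point $v$, and $F(v)+\lambda_s\|\beta^*+v\|_1\le\lambda_s\|\beta^*\|_1$ by convexity. Let $S$ be the support of $\beta^*$. By \eqref{key} and the triangle inequality,
\begin{align}\label{basic}
\tfrac13\|v\|_\Sigma^2+\lambda_s\big(\|v_{S^c}\|_1-\|v_S\|_1\big)<\gamma\lambda_sr_1 .
\end{align}
Hence $\|v\|_\Sigma^2<6\lambda_sr_1=r_\Sigma^2/2$. Since $v$ is on the boundary, it follows that $\|v\|_1=r_1$. Now \eqref{basic} gives $\|v_{S^c}\|_1-\|v_S\|_1<\gamma\|v\|_1$, that is, $\|v_{S^c}\|_1<\cre\|v_S\|_1$. The restricted eigenvalue condition yields the contradiction
\[
r_1=\|v\|_1\le(1+\cre)\sqrt s\,\|v_S\|_2\le\frac{1+\cre}{\kappa}\sqrt s\,r_\Sigma=\frac{r_1}{c_r}.
\]

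\subsection{Proof of Proposition \ref{p:mean}}
Fix $v\in\B$ and put $z=x^\top v$. By convexity $D(\xi,z)+\psi(\xi)z$ is non-negative, and it equals $z^2/2$ outside the event $A=\{|\xi|+|z|>a\}$. Markov's inequality gives $\P(A)\le(\sigma+1)/a\le1/(18K^4)$. Therefore
\begin{align}\label{curv}
\E D(\xi,z)\stackrel{(a)}{\ge}\tfrac12\big(\E z^2-\E z^2\mathbf 1_A\big)\stackrel{(b)}{\ge}\tfrac12\big(1-K^2\sqrt{\P(A)}\big)\|v\|_\Sigma^2\ge\tfrac13\|v\|_\Sigma^2,
\end{align}
where (a) uses $\E\psi(\xi)z=0$, and (b) uses the Cauchy--Schwarz inequality and finite kurtosis.

Next, let $b=(x-\tx)^\top\beta^*$ and $m=\min(|b|,2a)$. We have $\E F_0(v)=\E D(\xi+b,\tx^\top v)$. By \eqref{L1}, \eqref{L2} and H\"older's inequality,
\begin{align}\label{bias}
|\E F_0(v)-\E D(\xi,z)|\le a\,\E|(x-\tx)^\top v|+Kr_\Sigma\|m\|_{L^{4/3}} .
\end{align}
Note that $\E x_j^4\le K^4$ and $|x_j-\tx_j|\le|x_j|^p/\tau^{p-1}$ for $p\ge1$. Taking $p=4$ bounds the first term by $aK^4r_1/\tau^3\le aur_1$.

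For the second term, $m$ vanishes unless one of the $s$ coordinates in the support of $\beta^*$ is thresholded, an event of probability at most $sK^4/\tau^4$. This fact, and Minkowski's inequality with $p=3$, give respectively
\[
\|m\|_{L^{4/3}}\le2aK^3s^{3/4}/\tau^3\qquad\text{and}\qquad\|m\|_{L^{4/3}}\le K^3\|\beta^*\|_1/\tau^2 .
\]
Use the first bound under the first alternative in \eqref{alt}. Under the second alternative, use the second bound together with $K^4\le a$ and $\tau^{-2}\le u$. In both cases the last term of \eqref{bias} is at most $2auc_{r_1}\sqrt s\,r_\Sigma=2aur_1$. Together with \eqref{curv}, this proves the claim.

\subsection{Proof of Proposition \ref{p:dev}}
Let $Z=\sup_\B|F_0-\E F_0|$, which is measurable by continuity in $v$. By \eqref{L1}, the maps $\phi_i=D(e_i,\cdot)/a$ are $1$-Lipschitz and vanish at $0$. Thus
\[
\E\exp\Big(\frac{nuZ}{4ar_1}\Big)\stackrel{(a)}{\le}\E\exp\Big(u\Big\|\sum_{i=1}^n\alpha_i\tx_i\Big\|_\infty\Big)\le2\sum_{j=1}^d\big(\E\cosh(u\tx_{1j})\big)^n\stackrel{(b)}{\le}2d\exp(nu^2).
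\]
Here (a) applies Lemma \ref{l:sc}(i), then Lemma \ref{l:sc}(ii) conditionally on the sample, and then $\|v\|_1\le r_1$. Step (b) uses $|u\tx_{1j}|\le1$, $\E\tx_{1j}^2\le1$ and $\cosh t\le1+t^2$ on $[-1,1]$. By Markov's inequality,
\[
\P(Z>12aur_1)\le2d\exp(-2nu^2)=2\delta^2/d\le\delta .
\]

\subsection{Proof of Proposition \ref{p:out}}
Let $\hat\Sigma=\frac1n\sum_i\tx_i\tx_i^\top$ and $\lambda_0=\lambda_*/c_*$, so that $(2K^4+2)u\le\lambda_0\le5K^4u$. We first show that, with probability at least $1-2\delta$,
\begin{align}\label{gram}
\|\hat\Sigma-\Sigma\|_\infty\le\lambda_0 .
\end{align}
For coordinates $j,k$ of the generic vector $x$, the bound $|x_j-\tx_j|=(|x_j|-\tau)_+\le|x_j|^3/(2\tau^2)$ and H\"older's inequality give
\[
|\E\tx_j\tx_k-\Sigma_{jk}|\le\E|x_j||x_k-\tx_k|+\E|x_k||x_j-\tx_j|\le K^4/\tau^2=K^4u .
\]
The variable $Y=\pm\tx_j\tx_k$ satisfies $|uY|\le1$ and $\E Y^2\le K^4$. Since $\exp(t)\le1+t+t^2$ on $[-1,1]$, we get $\E\exp(u(Y-\E Y))\le\exp(K^4u^2)$. Hence the sample mean of $Y$ exceeds $\E Y+(K^4+2)u$ with probability at most $\exp(-2nu^2)=\delta^2/d^2$. A union bound over the $2d^2$ choices of $Y$ proves \eqref{gram}. The rest of the proof is deterministic.

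By \eqref{gram}, $\mathrm{Tr}(\hat\Sigma M)\le\|\Sigma\|_\op r_2^2+\lambda_0\|M\|_1$ for all $M\in\mathfrak M$. The uniform weights on $\cI$ belong to $\Delta$, and for them the expression in \eqref{cw} is at most $\mathrm{Tr}(\hat\Sigma M)/(1-\varepsilon)-\lambda_*\|M\|_1\le\tau_{suc}$. So COMPUTE-WEIGHT succeeds.

Fix $v\in\B$. Then $vv^\top\in\mathfrak M$ by \eqref{G}, and $\lambda_0\|vv^\top\|_1\le5K^4uc_{r_1}^2sr_\Sigma^2\le r_\Sigma^2\le\|\Sigma\|_\op r_2^2$ by \eqref{size}. Taking $M=vv^\top$ and $Q^2=2\|\Sigma\|_\op r_2^2$, we obtain
\begin{align}\label{Q}
\frac1n\sum_{i=1}^n(\tx_i^\top v)^2\le Q^2,\qquad
\frac1n\sum_{i=1}^nq_i(\tX_i^\top v)^2\le\tau_{suc}+\lambda_*\|vv^\top\|_1\le c_*Q^2 .
\end{align}
The $q_i$ have average $1$ and satisfy $0\le q_i\le1/(1-\varepsilon)\le c_*$, so
\begin{align}\label{var}
\frac1n\sum_{i=1}^n(q_i-1)^2=\frac1n\sum_{i=1}^nq_i^2-1\le\frac1{1-\varepsilon}-1\le c_*\varepsilon .
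\end{align}
Consequently,
\begin{align*}
|F_1(v)-F_0(v)|&\stackrel{(a)}{\le}\frac{2a}n\sum_{i\in\cI}|q_i-1|\,|\tx_i^\top v|+\frac an\sum_{i\in\cO}|\tx_i^\top v|+\frac an\sum_{i\in\cO}q_i|\tX_i^\top v|\\
&\stackrel{(b)}{\le}aQ\Big(2\sqrt{c_*\varepsilon}+\sqrt{o/n}+c_*\sqrt{o/n}\Big)\le2(1+\sqrt{c_\varepsilon})\,ac_*Q\sqrt{o/n},
\end{align*}
where (a) uses \eqref{L3} on $\cI$ and \eqref{L1} on $\cO$, and (b) is the Cauchy--Schwarz inequality with \eqref{Q} and \eqref{var}. The claim follows because $2\sqrt2\le3$.

\section{Proofs of Theorems \ref{t:no} and \ref{t:main}}\label{app:thm}
\subsection{Proof of Theorem \ref{t:no}}
Since $a\sqrt s\,u\le r_\Sigma\le1$ and $u\tau=1$, we have $1\le K^4s^{1/4}\le1/u=u\tau^2\le u\tau^3$. Propositions \ref{p:mean} and \ref{p:dev} therefore apply. With probability at least $1-\delta$,
\begin{align}\label{clean}
F_0(v)\ge\tfrac13\|v\|_\Sigma^2-15aur_1\quad\text{for all }v\in\B .
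\end{align}
As $\gamma\lambda_s\ge16au$, Proposition \ref{p:det} gives $\hat\beta-\beta^*\in\B$. Under \eqref{G}, this includes the $\ell_2$ bound. \qed

\subsection{Proof of Theorem \ref{t:main}}
Here $u\tau^2=1$, and \eqref{size} gives
\[
K^4\le\tau=u\tau^3,\qquad K^4(c_\beta s)^{1/4}\le c_{r_1}\tau^{3/4},\qquad s\le\tau^2 .
\]
If $c_\beta\ge1/\tau$, the first alternative in \eqref{alt} holds. Otherwise $\|\beta^*\|_1\le s/\tau\le\sqrt s$, which is the second. Also $u\tau=1/\tau\le1$. So \eqref{clean} again holds with probability at least $1-\delta$. By Proposition \ref{p:out} and \eqref{E}, with probability at least $1-3\delta$, COMPUTE-WEIGHT succeeds and every $v\in\B$ satisfies
\[
F_1(v)>\tfrac13\|v\|_\Sigma^2-c_sa\Big(ur_1+c_*\|\Sigma^{1/2}\|_\op\sqrt{o/n}\;r_2\Big)=\tfrac13\|v\|_\Sigma^2-\gamma\lambda_sr_1 .
\]
Proposition \ref{p:det} gives $\hat\beta-\beta^*\in\B$, and \eqref{G} gives the $\ell_2$ bound. \qed

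\section{The two side conditions}\label{app:side}
\subsection{Proof of Lemma \ref{l:G}}
Let $v\in\B$. In case (a), either $\|v\|_2\le2r_\Sigma/\kappa_l\le r_2$, or $\|v\|_2<\|v\|_1/\sqrt s\le c_{r_1}r_\Sigma\le r_2$. In case (b), $\|v\|_2\le12r_\Sigma/\kappa_l\le r_2$.

For (c) we use a randomization in the spirit of Oliveira's transfer principle \cite{Oli13}. Let $J$ index the $s$ largest entries of $v$ in absolute value, and let $t=\|v\|_1/s$. Let $g$ be supported on $J$, with independent uniform entries $\pm t$. Then $\|v_J+g\|_1\ge st-\|v_J\|_1=\|v_{J^c}\|_1$, so $\kappa^2\|v_J+g\|_2^2\le\|v+g\|_\Sigma^2$. Taking expectations and using $\|v_{J^c}\|_2^2\le t\|v\|_1=st^2$, we find
\[
\kappa^2\|v\|_2^2\le\kappa^2(\|v_J\|_2^2+st^2)\le\|v\|_\Sigma^2+st^2\le(1+c_{r_1}^2)r_\Sigma^2 .
\]
Hence $\|v\|_2\le2c_{r_1}r_\Sigma/\kappa\le r_2$. \qed

\subsection{Condition \eqref{G} cannot be dropped}\label{ex:G}
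In all the examples we take $d=3$, $s=1$, $\beta^*=(1,0,0)^\top$, $\xi=0$, $\sigma=0$, $\delta=1/4$, $\cre=3$, $c_r=6$, $c_s=16$, $c_*=2$ and $a=18K^4$. The covariates are bounded and their law is fixed as $n\to\infty$. So thresholding is eventually inactive, and all sample size conditions of \cite{SF24}, including those we have omitted, eventually hold. The condition $r_\Sigma\le1$ is checked in each case.

Let $g_1,g_2,g_3$ be independent uniform signs, let $0<\eta\le1/2$, and put
\[
x=(g_1/2+\eta g_2,\ g_1,\ g_3)^\top,\qquad z=(2,-1,0)^\top .
\]
Then $|x^\top z|=2\eta$ and $\Sigma\succeq(\eta^2/4)I$. Assumption \ref{a:1} holds with $K^4=3$, $\kappa=\eta/2$ and $\kappa_l=1/2$, so that $c_{r_1}=48/\eta$ and $c_{r_2}=48$.

\paragraph{Without outliers.}
Here $\lambda_s\to0$ and $r_\Sigma\to0$. Let $t=\lambda_s/(4\eta^2)$, which is at most $1/2$ for large $n$. Moving from $\beta^*$ to $\beta^*-tz$ changes the objective by at most $2\eta^2t^2-\lambda_st=-\lambda_s^2/(8\eta^2)$. Moving from $\beta^*$ to $\hat\beta$ changes it by at least $-\lambda_s|\hat\beta_1-1|$. Hence $\|\hat\beta-\beta^*\|_2\ge\lambda_s/(8\eta^2)$. For small $\eta$ this exceeds $r_2=12\cdot48^2\lambda_s/\eta$.

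\paragraph{With outliers.}
Take $c_\varepsilon=1$. For a numerical constant $C$, we have $\lambda_s\le C(u+\eta\sqrt\varepsilon)$ and $r_\Sigma\le C(u/\eta+\sqrt\varepsilon)$. Fix a rational $\varepsilon=o/n\in(0,1/5]$ with $C\sqrt\varepsilon<1$. Then fix $\eta$ small in terms of $\varepsilon$, and let $n\to\infty$. Replace the first $o$ observations by $X_i=z$ and $y_i=z^\top(\beta^*+tz)$, where $t>0$. The weights do not depend on $t$.

We claim that the outliers keep total weight $W\ge\varepsilon/2$. Let $A_w=\sum_iw_iX_iX_i^\top$. The inner maximum in \eqref{cw}, divided by $r_2^2$, lies between $\|A_w\|_\op-3\lambda_*$ and $\|A_w\|_\op$. For uniform weights, $\|A_w\|_\op$ converges in probability to
\[
\|(1-\varepsilon)\Sigma+\varepsilon zz^\top\|_\op=\tfrac54(1-\varepsilon)+O(\eta)<\|\Sigma\|_\op .
\]
On the other hand, the unit vector $p=(1,2,0)^\top/\sqrt5$ satisfies $(p^\top x)^2\ge\frac54-\eta$, so $\|A_{\hat w}\|_\op\ge(1-W)(\frac54-\eta)$. Since $\lambda_*\to0$, with probability tending to one COMPUTE-WEIGHT succeeds and $W\ge\varepsilon/2$.

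Fix such a sample and let $t\to\infty$. At $\beta^*+tz$, the objective \eqref{obj} is at most $(2a\eta+3\lambda_s)t+\lambda_s$. On any bounded set it is at least $5aWt-O(1)$. For small $\eta$ and large $n$ we have $2a\eta+3\lambda_s<5a\varepsilon/2$, so $\hat\beta$ leaves every bounded set. As $\Sigma$ is positive definite, all three error bounds fail.

\subsection{Condition \eqref{E} cannot be dropped}\label{ex:E}
Let $x=(g_1,g_2,g_3)^\top$ with probability $1/4$, and $x=0$ otherwise. Then $\Sigma=I/4$, and Assumption \ref{a:1} and \eqref{G} hold with $K^4=12$ and $\kappa=\kappa_l=1/2$. Take a single outlier, equal to $(0,0)$, and let $c_\varepsilon=n/2$. Then $\varepsilon=1/2$ and all three radii tend to $0$.

With probability tending to one, at least half of the $X_i$ vanish, and the optimal value of \eqref{cw} is $0$. Testing with $M=\mathrm{diag}(r_2^2,0,0)$ shows that the non-zero $X_i$ have total weight at most $\lambda_*$. Since $q_i\le2$ and $|y_i|\le1$, every partial derivative of the loss in \eqref{obj} at $\beta=0$ is at most $2\lambda_*\le20K^4u<\lambda_s$ in absolute value. Hence $\hat\beta=0$, and all three error bounds fail for large $n$.

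\end{document}
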